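# Full-Rank Defense Filters Suffice for Exact Learning of Partially Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who injects signals into a partially observed linear system can prevent its dynamics from being learned. Kim and Lavaei confine the injections with a defense filter and approximate a linear image of the Markov parameter matrix. They assume stability, sub-Gaussian attacks, a rank condition and subspace separability. We prove that the rank condition alone allows the entire matrix to be recovered exactly from one trajectory, for every attack probability $p<1/2$. With $n$ states, $m$ inputs and a fixed number of attack channels, $\tilde{\mathcal O}(nm/(1-2p)^2)$ samples suffice, which is optimal up to logarithms for fixed $p$. With two or more channels, the rank condition is also necessary. The exact estimator is nonconvex. When the attack channel has a stable inverse, we give a convex estimator with error $\exp(-\Omega(T^{1/4}))$ after $T$ samples.

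## 1. Introduction

Attacks on a partially observed system are hard to separate from its dynamics, because one injection stays in the hidden state and distorts many later outputs. At a constant attack probability, there may be no uncorrupted output after the first attack. A *defense filter* is a matrix $E$ that limits the directions in which attacks enter the state. We ask which filters make the system identifiable, and how many samples are then needed.

Under zero-mean noise, least squares estimates the Markov parameters at rate $T^{-1/2}$ (Oymak and Ozay, 2022). Under sparse attacks, exact recovery is known for fully observed systems (Yalcin et al., 2025) and for regression with independent covariates (Diakonikolas et al., 2021). Chen et al. (2020) give approximate guarantees for regression with adaptive covariates. With partial observations and no filter, Kim and Lavaei (2025a) recover $k$ Markov parameters of a nilpotent system when $p=\mathcal O(1/k)$. For a stable system with decay rate $\rho$, Kim and Lavaei (2025b) obtain error $\mathcal O(\rho^s)$ when $p<1/(2s)$.

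The closest result, and the strongest we know for $p$ near $1/2$, is Theorem 1 of Kim and Lavaei (2026). It assumes $\|A^t\|_2\le\psi\rho^t$, sub-Gaussian attacks, Gaussian inputs, full column rank of $CE$, and the separability condition
$$\operatorname{Im}(CE)\cap\operatorname{Im}[CAE\ \cdots\ CA^{s-1}E]=\{0\}.\tag{1}$$
Its convex estimator approximates a linear image $\hat HG^*$ of the Markov parameter matrix $G^*$ within $\mathcal O((\rho/(1-p))^s)$, using a sample size that grows at least like $\rho^{-2s}$. This bound decays only if $p<1-\rho$, and never faster than $T^{-1/2}$. Condition (1) also involves the unknown $A$, so the designer cannot enforce it. When $CE$ is square, it forces $CAE=\dots=CA^{s-1}E=0$.

We prove three results.

- **Exact recovery (Theorem 1).** If $CE$ has full column rank, all of $G^*$ is recovered with zero error in finite time, for every $p<1/2$. We need neither separability, stability, a bound on the attacks, nor knowledge of $C$ and $E$.
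- **Sharpness (Theorem 2).** If a filter with at least two channels violates the rank condition, identification can fail already at $p=1/3$. We also give lower bounds for the main factors in the sample size.
- **A convex estimator (Theorem 3).** Under a minimum-phase condition, a convex program estimates all of $G^*$ within $\epsilon$ from $\tilde{\mathcal O}(\log^4(1/\epsilon))$ samples, for a fixed system and any $p<1/2$. The condition holds whenever the earlier error bound is small.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\tilde{\mathcal O}$ suppresses logarithms. A sequence $(u_t)$ has the formal series $u(\lambda)=\sum_{t\ge0}u_t\lambda^t$. The letter $e$ always denotes the number of attack channels.

**Outline.** Section 2 sets up the problem, Section 3 contains the results, and Section 4 concludes. The lemmas are proved in the appendices.

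## 2. Problem Formulation

We study the system
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\tag{2}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, attack $w_t\in\mathbb R^e$ and output $y_t\in\mathbb R^r$. The learner sees $(u_t,y_t)$ for $0\le t<T$ and knows $n$. An upper bound on $n$ is enough, since the state can be padded with zeros.

**Assumption 1 (Full column rank).** $\operatorname{rank}(CE)=e$.

**Assumption 2 (Probabilistic attack).** The inputs $u_t$, coins $\xi_t\sim\mathrm{Bernoulli}(p)$ and a random seed $\zeta$ are mutually independent, and $p<1/2$. The state $x_0$ is a function of $\zeta$. The attack $w_t$ is any measurable function of $(\zeta,u_0,\dots,u_t,\xi_0,\dots,\xi_t)$ that vanishes when $\xi_t=0$.

The adversary may therefore know the system, all states so far and the current input. We put $w_{-1}=0$ and $\xi_{-1}=0$.

**Assumption 3 (Inputs).** Each $u_t$ has a density on $\mathbb R^m$.

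**Definition 1 (Markov parameter matrix).** Let $G_0=D$ and $G_j=CA^{j-1}B$ for $j\ge1$. The Markov parameter matrix of order $k$ is $G^*=[G_0\ \cdots\ G_{k-1}]$.

A candidate $\theta=(A',B',C',D',L',z_0')$ with $n$ states defines the predictor
$$\hat y_t(\theta)=C'z'_t+D'u_t,\qquad z'_{t+1}=A'z'_t+B'u_t+L'\big(y_t-\hat y_t(\theta)\big).$$
Let $G_\theta$ be the Markov parameter matrix of $(A',B',C',D')$. Our estimator minimizes the number of wrong predictions:
$$\min_\theta\ \mathcal L(\theta),\qquad \mathcal L(\theta):=\big|\{0\le t<T:\ \hat y_t(\theta)\ne y_t\}\big|.\tag{3}$$
A minimizer exists because $\mathcal L$ takes finitely many values. This is the prediction-error method (Ljung, 1999) with a counting loss, as used for switched regression by Bako (2011).

The first lemma is the classical unknown-input observer (Hautus, 1983). The observer need not be stable here, because its initial state is part of $\theta$.

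**Lemma 1.** Under Assumption 1 there is a matrix $L$ with $LCE=AE$. For any such $L$, the predictor $\theta^*=(A,B,C,D,L,x_0)$ has state $z_t=x_t-Ew_{t-1}$, and
$$y_t-\hat y_t(\theta^*)=CEw_{t-1}.$$

Thus each attack spoils only one prediction of $\theta^*$.

To compare $\theta^*$ with other candidates, we introduce a family of scalar signals. Let
$$d:=(2n+1)(m+e+2).$$
A vector $\vartheta\in\mathbb R^d$ lists the coefficients of polynomials $a,a_0\in\mathbb R[\lambda]$, $b\in\mathbb R[\lambda]^m$ and $c\in\mathbb R[\lambda]^e$, each of degree at most $2n$. Define $f_t(\vartheta)$ by
$$\sum_{t\ge0}f_t(\vartheta)\lambda^t=\frac{b(\lambda)^Tu(\lambda)+\lambda^2c(\lambda)^Tw(\lambda)+a_0(\lambda)}{1+\lambda a(\lambda)}.\tag{4}$$
Expanding gives
$$f_t(\vartheta)=\sum_{j=0}^tg_j^Tu_{t-j}+\sum_{j=2}^th_j^Tw_{t-j}+\iota_t.\tag{5}$$
The entries of $g_j,h_j,\iota_j$ are integer polynomials in $\vartheta$ of degree at most $j+1$. We set $g_j=0$ for $j<0$ and $h_j=0$ for $j<2$.

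Call $\vartheta$ *active* if $g_j\neq0$ for some $j<k$, and let
$$\mathcal S(\vartheta):=\{0\le t<T:\ f_t(\vartheta)\ne0\}.$$

**Lemma 2.** Under Assumptions 1 and 2, for every trajectory and every $\theta$ with $G_\theta\ne G^*$, there is an active $\vartheta$ such that
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\sum_{t\in\mathcal S(\vartheta)}(1-2\xi_{t-1}).$$

## 3. Theoretical Analysis and Main Result

Given $\delta\in(0,1)$, write
$$\beta:=1-2p,\qquad \kappa:=\min\{e,k\},\qquad \Lambda:=5d\log T+\log(2/\delta).$$
We show that attack-free times form a majority of every large set $\mathcal S(\vartheta)$, and that $\mathcal S(\vartheta)$ is large for every active $\vartheta$.

### 3.1 Preliminary Bounds

Both statements must hold uniformly over unbounded parameters and adaptively chosen data. We obtain this from the following construction.

A *test tree* is a finite rooted binary tree with two kinds of internal nodes.

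- A *test node* carries a real polynomial in $\vartheta$ and branches on whether it vanishes.
- A *coin node* branches on the next unread coin among $\xi_0,\xi_1,\dots$. Its edges carry weights $W_0,W_1\ge0$ with $(1-p)W_0+pW_1\le1$.

The vector $\vartheta$ and the coins select a path from the root to a leaf. Let $Z(\vartheta)$ be the product of the weights on that path.

**Lemma 3.** If the degrees of the polynomials on each path sum to at most $\mathsf D$, then
$$\mathbb E\sup_{\vartheta\in\mathbb R^d}Z(\vartheta)\le\binom{\mathsf D+d}{d}.$$
In particular, if $\mathsf D<T^5$, then $\sup_\vartheta\log Z(\vartheta)\le\Lambda$ with probability at least $1-\delta/2$.

This is a sequential form of the zero-pattern bound of Rónyai et al. (2001), and its proof adapts their dimension count. The use of trees for adaptive data follows Rakhlin et al. (2015).

**Lemma 4 (Clean majority).** Let Assumption 2 hold and $T\ge d$. With probability at least $1-\delta/2$, every $\vartheta$ satisfies
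$$\sum_{t\in\mathcal S(\vartheta)}(1-2\xi_{t-1})\ge\frac\beta2|\mathcal S(\vartheta)|-\frac\Lambda\beta.$$

**Lemma 5 (Surviving excitation).** Let Assumptions 2 and 3 hold and $T\ge\max\{d,k\}$. With probability at least $1-\delta/2$, every active $\vartheta$ satisfies
$$|\mathcal S(\vartheta)|\ge\frac{(1-p)^\kappa(T-k)}3-\frac{\kappa\Lambda}2-d.$$

Lemma 5 is the main step. An input may take $k-1$ steps to reach $f_t$, and the adversary can try to cancel it on the way. Waiting for that many attack-free steps would cost a factor exponential in $k$. We show that at most $e$ of these steps matter, whatever the delay.

### 3.2 Main Finite-Sample Recovery Guarantee

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that
$$T\ \ge\ k+\frac{3}{(1-p)^{\kappa}}\left(\kappa+\frac2{(1-2p)^2}\right)\left(5d\log T+\log\frac2\delta\right),\tag{6}$$
where $\kappa=\min\{e,k\}$ and $d=(2n+1)(m+e+2)$. With probability at least $1-\delta$, every minimizer $\hat\theta$ of (3) satisfies
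$$G_{\hat\theta}=G^*.$$

*Proof.* Condition (6) forces $T\ge2$. Hence $\Lambda>3d$ and $T\ge\max\{d,k\}$, so Lemmas 4 and 5 hold together with probability at least $1-\delta$. On that event, every active $\vartheta$ has
$$|\mathcal S(\vartheta)|\ge\Big(\kappa+\frac2{\beta^2}\Big)\Lambda-\frac{\kappa\Lambda}2-d>\frac{2\Lambda}{\beta^2}.$$
The sum in Lemma 4 is then strictly positive. By Lemma 2, every $\theta$ with $G_\theta\ne G^*$ has $\mathcal L(\theta)>\mathcal L(\theta^*)$ and is not a minimizer. ∎

**Corollary 1.** Under Assumptions 1–3, estimator (3) recovers the transfer function of $(A,B,C,D)$ exactly, with probability at least $1-\delta$, from
$$\tilde{\mathcal O}\Big((1-p)^{-e}\big(e+(1-2p)^{-2}\big)\big(n(m+e)+\log(1/\delta)\big)\Big)$$
samples.

*Proof.* Take $k=2n+1$. The difference between the true and estimated systems has order at most $2n$. By the Cayley–Hamilton theorem, all its Markov parameters vanish once the first $2n+1$ do. ∎

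**Remark 1 (Scope).** Bound (6) involves no norm, stability margin, attack size or output dimension. Unlike the sample size of Kim and Lavaei (2026), it depends on $n$, which Theorem 2(ii) shows to be unavoidable for recovering the transfer function. Problem (3) can be solved in finitely many exact arithmetic operations by quantifier elimination. We do not claim that it is efficient or robust to rounding. Section 3.4 gives a convex alternative.

### 3.3 Necessity of the Rank Condition and Lower Bounds

In the next theorem the learner may use any inputs, including randomized feedback. We say that it *succeeds* if it outputs $G^*$ with probability at least $1-\delta$ for every system in the stated class and every adversary.

**Theorem 2.**

(i) Let $C\ne0$, let $E$ have full column rank $e\ge2$, and suppose $\operatorname{rank}(CE)<e$. If $p\ge1/3$ and $k\ge5$, there are two stable systems with this $(C,E)$ and different $G^*$ whose infinite input-output trajectories have the same law under suitable attacks.

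(ii) For $r=e=1$, $CE=1$ and $k\ge n+1$, success requires $T\ge m(n+1)$.

(iii) For $n=r=e\ge2$, $C=E=I$, $m=1$ and $k\ge3$, success requires $T\ge(1-2\delta)(1-p)^{2-\kappa}$.

(iv) For $n=m=r=e=1$, $C=E=1$ and $k\ge3$, success requires $\big(1-(1-2p)^2\big)^T\le4\delta$. At $p=1/2$ it is impossible for any $\delta<1/2$.

*Proof.* All systems start at $x_0=0$.

(i) Choose a nonzero $v_2\in\operatorname{Im}E\cap\ker C$. If $CE\ne0$, choose $v_1\in\operatorname{Im}E$ with $Cv_1\neq0$ and put $v_0=0$. Otherwise choose $v_1\in\operatorname{Im}E$ independent of $v_2$, and $v_0$ with $Cv_0\ne0$.

For $g=\pm1/2$, set $Av_1=gv_2+v_0$ and $Av_2=v_1$. Let $A$ vanish on a complement of $\operatorname{span}(v_1,v_2)$ containing $v_0$. Let $Bu_t=u_{t,1}v_1$ and $D=0$. Both systems are stable. Their matrices $G^*$ differ, since $CA^2v_1=gCv_1$ and $CA^3v_1=gCv_0$.

With attacks in $\operatorname{span}(v_1,v_2)$, the state is $x_t=a_tv_1+b_tv_2+a_{t-1}v_0$, where $a_{-1}=0$. The outputs depend only on $(a_t)$, and an attack can set $(a_{t+1},b_{t+1})$ freely. By ignoring opportunities at random, the adversary reduces to $p=1/3$. It maintains bits $\mathsf s_t,\mathsf d_t$ such that
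$$a_{t+1}=(-1)^{\mathsf s_t}g\,a_{t-1}+u_{t,1},\qquad b_t=(-1)^{\mathsf d_t}g\,a_{t-1}.$$
It draws $\mathsf s_{-1}$ fairly. It takes $\mathsf d_0=0$ if $\mathsf s_{-1}=0$, and draws $\mathsf d_0$ fairly otherwise. Either value is consistent with $b_0=a_{-1}=0$. The bits then evolve as follows.

- Without an attack, the dynamics give $(\mathsf s_t,\mathsf d_{t+1})=(\mathsf d_t,0)$.
- With an attack and $\mathsf s_{t-1}=0$, the adversary sets $\mathsf s_t=1$ and draws $\mathsf d_{t+1}$ fairly.
- With an attack and $\mathsf s_{t-1}=1$, it sets $(\mathsf s_t,\mathsf d_{t+1})=(1,1)$.

Suppose that, given $\mathsf s_{-1},\dots,\mathsf s_{t-1}$, the bit $\mathsf d_t$ is zero when $\mathsf s_{t-1}=0$ and fair otherwise. Then $(\mathsf s_t,\mathsf d_{t+1})$ has the conditional law

| | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $\mathsf s_{t-1}=0$ | $2/3$ | $1/6$ | $1/6$ |
| $\mathsf s_{t-1}=1$ | $1/3$ | $1/3$ | $1/3$ |

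The supposition therefore holds for all $t$ by induction. Moreover, $(\mathsf s_t)$ is a Markov chain that starts uniformly and switches with probability $1/3$ from either state. Hence the law of $((-1)^{\mathsf s_t}g)_t$ does not depend on the sign of $g$. This sequence and the learner's independent randomness determine the data.

(ii) Realize $y_t=\sum_{j=0}^nG_ju_{t-j}$ in observer form with $C=E^T=[1\ 0\cdots0]$, and use no attacks. Give the $m(n+1)$ coefficients a standard Gaussian prior. Each output is one linear measurement of them. If $T<m(n+1)$, the posterior has no atoms, so the average probability of exact recovery is zero.

(iii) Let $j=\min\{e,k-1\}$, and let $\mathbf e_i$ denote the standard basis vectors. Take $B=\mathbf e_1$ and $D=0$. Let $A\mathbf e_i=\mathbf e_{i+1}$ for $i<j-1$, $A\mathbf e_{j-1}=\pm\mathbf e_j$, and $A\mathbf e_i=0$ for $i\ge j$. The two systems differ in $G_j$.

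Use the attack $w_t=-\xi_tAx_t$. With common coins, the two trajectories coincide unless $j-1$ consecutive coins vanish. Their total variation distance is thus at most $T(1-p)^{j-1}$. Success requires it to be at least $1-2\delta$, and $j-1\ge\kappa-2$.

(iv) Take $A=\pm1/2$, $B=1$, $D=0$ and $w_t=-2\xi_tAx_t$. The data depend on the system only through $T$ independent signs, which are positive with probability $1-p$ for one system and $p$ for the other. These two laws have Hellinger affinity $(4p(1-p))^{T/2}$. The two error probabilities sum to at least half its square, which gives the bound. At $p=1/2$ the laws are equal. ∎

By (ii), Corollary 1 is optimal up to logarithms for fixed $e$ and $p$. Parts (iii) and (iv) show that neither $(1-p)^{-\kappa}$ nor $(1-2p)^{-2}$ can be removed. They do not show that the product of these factors is needed.

Call $(C,E)$ *safe* if, for all $p<1/2$, $k$ and $\delta$, some learner succeeds in finite time over all $(A,B,D)$.

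**Corollary 2.** Let $C\neq0$ and let $E$ have full column rank. Then $(C,E)$ is safe if and only if $\operatorname{rank}(CE)=e$ or $e=1$.

*Proof.* By Theorems 1 and 2(i), only the case $e=1$, $CE=0$ remains. If $CA^jE=0$ for all $j$, the data are those of an unattacked system, and Theorem 1 applies with any filter satisfying Assumption 1.

Otherwise, take the least $j$ with $CA^jE\ne0$. The same data arise from the filter $A^jE$ and the delayed attacks $w_{t-j}$, taken to be zero for $t<j$. After delaying the coins and prepending $j$ fresh ones, Assumptions 1 and 2 hold. Estimator (3) does not use the filter, so Theorem 1 applies. ∎

### 3.4 A Convex Estimator

For a convex method we add a minimum-phase condition on the attack channel.

**Assumption 4 (Stable inverse).** There is $L$ with $LCE=AE$ such that $F:=A-LC$ has spectral radius less than one.

**Lemma 6.** Assumption 4 holds if $A$ is stable and some $H$ satisfies $HCE=I_e$ and $\sum_{j\ge1}\|HCA^jE\|_2<1$.

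**Remark 2 (Relation to separability).** Under (1), the matrix $H^*$ of Kim and Lavaei (2026) satisfies $H^*CE=I_e$ and annihilates the terms with $1\le j<s$. The sum in Lemma 6 is then at most $\psi\|H^*\|_2\|C\|_2\|E\|_2\rho^s/(1-\rho)$, and it is zero if $s>n$. If the sum is at least one, the expression in their error bound is at least $\sqrt m\|B\|_2/(\psi\|E\|_2)$, regardless of $s$ and $T$. So Assumption 4 covers every case in which their bound falls below this constant.

Unrolling the predictor of Lemma 1 for $\ell$ steps gives, for $t\ge\ell$,
$$y_t=\Theta^*\phi_t+CEw_{t-1}+\varepsilon_t,\qquad \varepsilon_t=CF^\ell z_{t-\ell}.\tag{7}$$
Here $\phi_t\in\mathbb R^q$, with $q=(\ell+1)m+\ell r$, stacks $u_t,\dots,u_{t-\ell},y_{t-1},\dots,y_{t-\ell}$. The matrix $\Theta^*=[Q_0\cdots Q_\ell\ P_1\cdots P_\ell]$ has blocks
$$Q_0=D,\qquad Q_j=CF^{j-1}(B-LD),\qquad P_j=CF^{j-1}L.$$

For $\alpha,\mu>0$, define weights recursively by
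$$V_t=\alpha^2\mu^2I+\sum_{\tau=\ell}^{t-1}\omega_\tau^2\phi_\tau\phi_\tau^T,\qquad \omega_t=\min\big\{1,\ \alpha(\phi_t^TV_t^{-1}\phi_t)^{-1/2}\big\}.$$
They are adapted from the uncertainty weights of He et al. (2022). We estimate row $i$ of $\Theta^*$ by the convex program
$$\min_{\chi\in\mathbb R^q}\ \sum_{t=\ell}^{T-1}\omega_t|y_{t,i}-\chi^T\phi_t|+\mu\|\chi\|_2.\tag{8}$$
The resulting matrix $\hat\Theta$ defines polynomials $\hat P(\lambda)$ and $\hat Q(\lambda)$. Let $\hat G$ consist of the first $k$ coefficients of $(I-\hat P(\lambda))^{-1}\hat Q(\lambda)$.

**Assumption 5 (Scale).** The inputs are $\mathcal N(0,\sigma^2I_m)$. There are numbers $M\ge T$ and $\bar\rho\in(0,1)$ such that:

- $\sigma$, $1/\sigma$, $\|G^*\|_F$ and $\sup_\ell\|\Theta^*\|_F$ are at most $M$;
- $\|CF^j\|_2\le M\bar\rho^j$ for all $j\ge0$;
- with probability at least $1-\delta/2$, the norms of $u_t,y_t,z_t$ are at most $M$ for all $t<T$.

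If Assumption 4 holds, $A$ is stable, and $x_0$ and the attacks are uniformly sub-Gaussian, then $M=T$ is valid for all large $T$.

For a target accuracy $\epsilon\in(0,1)$, set
$$\mu=\frac{\epsilon}{M^{2k+2}},\qquad \ell=\Big\lceil\frac{\log(M^3/\mu)}{1-\bar\rho}\Big\rceil,\qquad \Gamma=(q+1)\log\frac{3M^4}\mu+\log\frac4\delta,\qquad \alpha=\frac{\beta}{\sqrt{32\Gamma}}.$$
The sample size requirement is
$$T\ge\frac{600\,k\,\Gamma^2}{(1-2p)^2(1-p)^k}.\tag{9}$$

For $v\in\mathbb R^q$, put $b_t(v)=\omega_t|v^T\phi_t|$ and $S(v)=\sum_{t=\ell}^{T-1}b_t(v)$. Split $v$ into blocks $v^u_j,v^y_j$ matching $\phi_t$. Let $g(v)$ stack the vectors
$$g_j(v)=v_j^u+\sum_{i=1}^jG_{j-i}^Tv_i^y,\qquad 0\le j<k,$$
which form the response of $v^T\phi_t$ to the last $k$ inputs.

**Lemma 7.** Let Assumptions 1, 2, 4, 5 and condition (9) hold. With probability at least $1-\delta$, we have $\sum_t\|\varepsilon_t\|_2\le\mu$ and, for all $v$,
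$$\sum_t(1-2\xi_{t-1})b_t(v)\ge\frac\beta2S(v)-\frac\mu2\|v\|_2,\tag{10}$$
$$\sigma\|g(v)\|_2\le2S(v)+\mu\|v\|_2.\tag{11}$$

**Theorem 3.** Under Assumptions 1, 2, 4, 5 and condition (9), estimator (8) satisfies $\|\hat G-G^*\|_F\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Work on the event of Lemma 7, and let $v^T$ be a row of $\hat\Theta-\Theta^*$. Compare objective (8) at the estimated and true rows. By (7) and the triangle inequality,
$$\sum_t(1-2\xi_{t-1})b_t(v)+\mu\|v\|_2\le2\sum_t\|\varepsilon_t\|_2+2\mu M\le3\mu M.$$
With (10), this gives $\beta S(v)+\mu\|v\|_2\le6\mu M$. Hence $\|v\|_2\le6M$, and (11) gives $\|g(v)\|_2\le12\mu M^2/\beta\le\mu M^3$.

Since $B-LD+LG(\lambda)=(I-\lambda F)(I-\lambda A)^{-1}B$, we have $Q+PG\equiv G$ modulo $\lambda^k$. Therefore
$$(I-\hat P)(\hat G-G)\equiv(\hat Q-Q)+(\hat P-P)G\pmod{\lambda^k}.$$
The rows of the right side are the vectors $g(v)$, so its coefficients have Frobenius norm at most $\sqrt r\mu M^3\le\mu M^4$.

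Also, $\sum_{j<k}\|\hat P_j\|_2\le7M\sqrt{kr}\le M^2-1$. Multiplication by $(I-\hat P)^{-1}\equiv\sum_{j<k}\hat P^j$ thus increases the norm by a factor of at most $M^{2k-2}$. The error is at most $\mu M^{2k+2}=\epsilon$. ∎

**Remark 3 (Rate).** Fix the system, $k$, $p$ and $\delta$, and take $M=T$. Then $\Gamma=\mathcal O(\log^2(T/\epsilon))$, so (9) allows $\epsilon=\exp(-\Omega(T^{1/4}))$. No relation between $p$ and $\rho$ is required. The tuning needs only upper bounds on $p$ and $\bar\rho$.

## 4. Conclusion

Full column rank of $CE$, which a designer can arrange from $C$ alone, permits exact identification at every attack probability below one half. Apart from single-channel filters, no other filter does. Two questions remain open: whether exact recovery is possible in polynomial time without a stable inverse, and whether the factors in (6) must multiply.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
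- Bako, L. (2011). Identification of switched linear systems via sparse optimization. *Automatica*, 47.
- Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.
- Diakonikolas, I., Park, J., and Tzamos, C. (2021). ReLU regression with Massart noise. arXiv:2109.04623.
- Hautus, M.L.J. (1983). Strong detectability and observers. *Linear Algebra Appl.*, 50.
- He, J., Zhou, D., Zhang, T., and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. arXiv:2205.06811.
- Kim, J. and Lavaei, J. (2025a). System identification from partial observations under adversarial attacks. arXiv:2504.00244.
- Kim, J. and Lavaei, J. (2025b). Bridging batch and streaming estimations to system identification under adversarial attacks. arXiv:2509.15794.
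- Kim, J. and Lavaei, J. (2026). Defense filters for robust learning of partially observed dynamical systems. arXiv:2610.21935.
- Lang, S. (2002). *Algebra*, 3rd ed. Springer.
- Ljung, L. (1999). *System Identification: Theory for the User*, 2nd ed. Prentice Hall.
- Oymak, S. and Ozay, N. (2022). Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis. *IEEE Trans. Automat. Control*, 67.
- Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161.
- Rónyai, L., Babai, L., and Ganapathy, M.K. (2001). On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14.
- Yalcin, B., Zhang, H., Lavaei, J., and Arcak, M. (2025). Exact recovery for system identification with more corrupt data than clean data. *IEEE Open J. Control Syst.*, 4.

## Appendix A. Proofs in Section 2

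### A.1 Proof of Lemma 1

The matrix $L=AE(CE)^+$, with $(CE)^+$ the pseudoinverse, satisfies $LCE=AE$. The identity $z_t=x_t-Ew_{t-1}$ holds at $t=0$. If it holds at $t$, the prediction error is $CEw_{t-1}$, and
$$z_{t+1}=A(x_t-Ew_{t-1})+Bu_t+AEw_{t-1}=x_{t+1}-Ew_t.\qquad∎$$

### A.2 Proof of Lemma 2

Let $\Delta_t=\hat y_t(\theta^*)-\hat y_t(\theta)$, so that $y_t-\hat y_t(\theta)=\Delta_t+CEw_{t-1}$. A time with $\Delta_t=0$ contributes zero to $\mathcal L(\theta)-\mathcal L(\theta^*)$. A time with $\Delta_t\neq0$ contributes $1$ if $\xi_{t-1}=0$, and at least $-1$ otherwise. It remains to write the set of these times as $\mathcal S(\vartheta)$ with $\vartheta$ active.

We have
$$\begin{aligned}
z_{t+1}&=Az_t+Bu_t+AEw_{t-1},\\
z'_{t+1}&=A'z'_t+B'u_t+L'(\Delta_t+CEw_{t-1}),\\
\Delta_t&=Cz_t-C'z'_t+(D-D')u_t.
\end{aligned}$$
This is a linear system with $2n$ states, driven by $u_t$ and $w_{t-1}$. If $G'(\lambda)$ is the Markov series of the candidate, the transfer function from $u$ to $\Delta$ is
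$$\big(I+\lambda C'(I-\lambda A')^{-1}L'\big)^{-1}\big(G(\lambda)-G'(\lambda)\big).$$
Its first nonzero coefficient $N$ equals that of $G-G'$, and so occurs at a lag below $k$.

Choose $\eta\in\mathbb R^r$ such that $\eta^TN\ne0$ and $\eta^T\Delta_t\ne0$ for every $t<T$ with $\Delta_t\ne0$. This excludes only finitely many proper subspaces. By Cramer's rule, $\eta^T\Delta(\lambda)$ has the form (4). The factor $\lambda^2$ appears because $w_{t-1}$ enters only through the state update. The corresponding $\vartheta$ is active and has the required support. ∎

## Appendix B. Proofs in Section 3

For fixed coins, the events in Lemmas 4 and 5 are semialgebraic conditions on the inputs and attacks, hence measurable. It suffices to bound their probabilities for almost every fixed $(\zeta,u)$.

### B.1 Proof of Lemma 3

For $V\subseteq\mathbb R^d$, let $\mathfrak h(V,j)$ be the dimension of the space of restrictions to $V$ of polynomials of degree at most $j$. We prove by induction on the tree that, if the degree sums are at most $j$, then
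$$\mathbb E\sup_{\vartheta\in V}Z(\vartheta)\le\mathfrak h(V,j).$$
The supremum over the empty set is zero.

At a leaf, $Z=1$, and $\mathfrak h(V,j)\ge1$ for nonempty $V$. At a coin node, condition on the coin and use $(1-p)W_0+pW_1\le1$.

At a test node with polynomial $R$ of degree $j'$, split $V$ into $V_0=V\cap\{R=0\}$ and $V_1=V\setminus V_0$. The supremum over $V$ is at most the sum of the two suprema. By induction, its expectation is at most $\mathfrak h(V_0,j)+\mathfrak h(V_1,j-j')$.

Now consider restriction from $V$ to $V_0$, acting on polynomial functions of degree at most $j$. It is surjective. Its kernel contains the products $RR'$ with $\deg R'\le j-j'$, which form a space of dimension $\mathfrak h(V_1,j-j')$. Hence
$$\mathfrak h(V_0,j)+\mathfrak h(V_1,j-j')\le\mathfrak h(V,j),$$
which completes the induction.

Finally, $\mathfrak h(\mathbb R^d,\mathsf D)=\binom{\mathsf D+d}d\le(\mathsf D+1)^d$. The last claim follows from Markov's inequality. ∎

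### B.2 Proof of Lemma 4

Fix $(\zeta,u)$. By (5), the polynomial $f_t$ is determined by $\xi_0,\dots,\xi_{t-2}$. For $t=1,\dots,T-1$, let the tree test $f_t$ and then read $\xi_{t-1}$. Use weight $1$ if $f_t=0$, and otherwise the weight
$$\exp\big(\beta^2/2-\beta(1-2\xi_{t-1})\big).$$
The variable $1-2\xi_{t-1}\in[-1,1]$ has mean $\beta$, so Hoeffding's lemma shows that this weight has mean at most one.

The degrees sum to at most $T^2$. Lemma 3 gives the claimed inequality with $\mathcal S(\vartheta)\setminus\{0\}$ in place of $\mathcal S(\vartheta)$. Time $0$, if present, contributes $1\ge\beta/2$. ∎

### B.3 Proof of Lemma 5

**Step 1: Differentiating with respect to the inputs.** The attacks need not be smooth functions of the inputs, so we differentiate algebraically. A *derivation* is an additive map with $\partial(ab)=a\,\partial b+b\,\partial a$. Every derivation of a subfield of $\mathbb R$ extends to $\mathbb R$, by the extension theorem for derivations in characteristic zero (Lang, 2002, Ch. VIII, §5).

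For $\tau<T$, let $\mathbb K_\tau$ be the field generated by the entries of $u_0,\dots,u_{\tau-1}$ and of all values taken by $w_0,\dots,w_{\tau-1}$ as the coins range over $\{0,1\}^\tau$. It is countable and determined by $(\zeta,u_0,\dots,u_{\tau-1})$.

A nonzero polynomial vanishes only on a null set. By Assumptions 2 and 3, almost surely the entries of $u_\tau,\dots,u_{T-1}$ are therefore algebraically independent over $\mathbb K_\tau$, for every $\tau$. Fix such a pair $(\zeta,u)$.

Extend the partial derivative with respect to $u_{\tau,i}$ from $\mathbb K_\tau(u_\tau,\dots,u_{T-1})$ to a derivation $\partial_{\tau,i}$ of $\mathbb R$. These maps depend on neither the coins nor $\vartheta$. They satisfy
$$\partial_{\tau,i}u_{t,i'}=\mathbf 1\{(t,i')=(\tau,i)\},\qquad \partial_{\tau,i}w_t=0\ \text{ for }t<\tau.\tag{12}$$

**Step 2: From support size to rank.** For an active $\vartheta$, let $(j_0,i)$ be the lexicographically first pair with $g_{j_0,i}\ne0$, so $j_0<k$. Write $\partial_\tau=\partial_{\tau,i}$. For $0\le s\le T$, define the matrix
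$$X_s[t,\tau]=g_{t-\tau,i}+\sum_{s'<s}h_{t-s'}^T\,\partial_\tau w_{s'},\qquad 0\le t,\tau<T.$$
Given $i$ and $\xi_0,\dots,\xi_{s-1}$, its entries are fixed real polynomials in $\vartheta$ of degree at most $T$.

Expression (5) is an integer polynomial in $(\vartheta,u,w)$. Applying $\partial_\tau$ to its value gives
$$\partial_\tau\big(f_t(\vartheta)\big)=X_T[t,\tau]+\sum_{l=1}^d\frac{\partial f_t}{\partial\vartheta_l}(\vartheta)\,\partial_\tau\vartheta_l.$$
If $f_t(\vartheta)=0$, the left side vanishes for all $\tau$. Row $t$ of $X_T$ then lies in the span of the $d$ vectors $(\partial_\tau\vartheta_l)_{\tau<T}$. Consequently,
$$|\mathcal S(\vartheta)|\ge\operatorname{rank}X_T-d.\tag{13}$$

**Step 3: The effect of one attack.** For a matrix $X$, let $\operatorname{piv}X$ be the set of indices of rows that are not in the span of earlier rows. Equivalently, these are the positions of the first nonzero entries of vectors in $\operatorname{Im}X$. If $X'=X+\mathcal HK$, then for every $t$,
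$$|\operatorname{piv}X'\cap[0,t]|\ge|(\operatorname{piv}X\setminus\operatorname{piv}\mathcal H)\cap[0,t]|.\tag{14}$$

To prove this, for each $j$ in the set on the right choose $c_j$ such that $Xc_j$ has its first nonzero entry at $j$. Let $c$ be a nontrivial combination of the $c_j$. The first nonzero entry of $Xc$ is at one of these indices, whereas $\mathcal HKc$ is zero or has its first nonzero entry in $\operatorname{piv}\mathcal H$. The two positions differ, so $X'c$ has a nonzero entry in $[0,t]$. Thus rows $0,\dots,t$ of $X'$ have at least the stated rank.

Let $\mathcal H_s$ be the $T\times e$ matrix with rows $h_{t-s}^T$. Then $X_{s+1}=X_s+\mathcal H_sK_s$, where $K_s$ has columns $\partial_\tau w_s$. Define
$$\Pi_s=\operatorname{piv}X_s,\qquad \mathcal P=\operatorname{piv}\mathcal H_0\cap[0,j_0].$$
Then $|\mathcal P|\le\kappa$. Since $\mathcal H_s$ is a downward shift of $\mathcal H_0$, its pivots up to $s+j_0$ lie in $s+\mathcal P$.

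By (12), a column $\tau\ge s$ of $X_s$ equals $(g_{t-\tau,i})_t$. Therefore $\Pi_s$ contains every index in $[s+j_0,T-1]$. In particular, $\Pi_0=[j_0,T-1]$, because the earlier rows of $X_0$ vanish.

If $\xi_s=0$, then $\Pi_{s+1}=\Pi_s$. If $\xi_s=1$, then for all $t$,
$$|\Pi_{s+1}\cap[0,t]|\ge|(\Pi_s\setminus(s+\mathcal P))\cap[0,t]|.\tag{15}$$
For $t\le s+j_0$ this follows from (14). It extends to larger $t$ because $\Pi_{s+1}$ contains all later row indices.

**Step 4: A potential.** Put $\gamma=(1-p)\exp(-1/\kappa)$ and $\pi(j)=\gamma^{|\mathcal P\cap(-\infty,j]|}$, a positive nonincreasing function. Define
$$\Phi_s=\sum_{t\in\Pi_s}\pi(t-s),\qquad Y_s=\sum_{t\in\Pi_s\cap(s+\mathcal P)}\pi(t-s-1).$$
Then
$$\Phi_0\ge(T-k)\gamma^\kappa\ge\tfrac13(T-k)(1-p)^\kappa,\qquad \Phi_T=\operatorname{rank}X_T.\tag{16}$$
The terms of $Y_s$ are distinct powers of $\gamma$, so $Y_s\le1/(1-\gamma)$.

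We have $\pi(j)=\gamma\pi(j-1)$ for $j\in\mathcal P$, and $\pi(j)=\pi(j-1)$ otherwise. Hence $\Phi_{s+1}=\Phi_s+(1-\gamma)Y_s$ if $\xi_s=0$. If $\xi_s=1$, then (15) and summation by parts show that $\Phi_{s+1}$ falls short of this value by at most $Y_s$. In both cases,
$$\Phi_{s+1}-\Phi_s\ge(1-\gamma-\xi_s)Y_s.\tag{17}$$

Let $y=2Y_s/\kappa$, and give the coin $\xi_s$ the weight $\exp(-(1-\gamma-\xi_s)y)$. Its mean is at most one exactly when
$$1-\exp(-\gamma y)\le(1-p)(1-\exp(-y)).$$
This is clear for $y=0$. For $y>0$, convexity of $\sinh$ on $[0,\infty)$ gives
$$\frac{1-\exp(-\gamma y)}{1-\exp(-y)}=\exp\Big(\frac{(1-\gamma)y}2\Big)\frac{\sinh(\gamma y/2)}{\sinh(y/2)}\le\gamma\exp(1/\kappa)=1-p.$$

**Step 5: Uniformity in $\vartheta$.** Build a test tree that first finds $(j_0,i)$, stopping if $\vartheta$ is inactive, and then finds $\mathcal P$. For $s=0,\dots,T-1$, it finds $\Pi_s$ and reads $\xi_s$ with the weight from Step 4. Nodes reached by no $\vartheta$ are made leaves.

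Finding $(j_0,i)$ takes at most $mk\le T^2$ tests of degree at most $T$. A pivot set takes $T$ tests, each on the Gram determinant of the pivot rows found so far together with the next row. These determinants have degree at most $2T^2$. The total degree is at most $T^3+2(T+1)T^3<T^5$, since $T\ge d\ge12$.

By (17) and Lemma 3, with probability at least $1-\delta/2$, every active $\vartheta$ satisfies
$$\frac2\kappa(\Phi_0-\Phi_T)\le\log Z(\vartheta)\le\Lambda.$$
Combining this with (13) and (16) proves the lemma. ∎

### B.4 Proof of Lemma 6

Take $L=AEH$, so that $LCE=AE$. For complex $|\lambda|\le1$,
$$\det\big(I-\lambda(A-LC)\big)=\det(I-\lambda A)\,\det\Big(I_e+\sum_{j\ge1}\lambda^jHCA^jE\Big).$$
Neither factor vanishes, so $A-LC$ is stable. ∎

### B.5 Proof of Lemma 7

Let $\mathcal E$ be the event in Assumption 5. On $\mathcal E$, the parameter choices and (9) give
$$\sum_t\|\varepsilon_t\|_2\le M^3\bar\rho^\ell\le\mu,\qquad \sum_t\|\phi_t\|_2\le M^3,\qquad \sum_t\|\phi_t\|_2^2\le M^4.$$
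Also, $\|g(v)\|_2\le(1+\sqrt kM)\|v\|_2\le M^2\|v\|_2$. Thus $S(v)$, $\sigma\|g(v)\|_2$ and the left side of (10) are $M^3$-Lipschitz on $\mathcal E$.

By homogeneity it suffices to treat unit vectors. Fix a $(\mu/M^4)$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le(3M^4/\mu)^q$, and put $\delta'=\delta/(4|\mathcal V|)$.

**Proof of (10).** Fix $v\in\mathcal V$ and write $R^2=v^TV_Tv=\alpha^2\mu^2+\sum_tb_t^2$. By the Cauchy–Schwarz inequality and the definition of $\omega_t$, we have $b_t\le\alpha R$. Since $\alpha\mu\le R$, it follows that $R\le\alpha(\mu+S)$.

The number $b_t$ is determined by $(\zeta,u,\xi_0,\dots,\xi_{t-2})$, and $2(\xi_{t-1}-p)$ is conditionally centered and $1$-sub-Gaussian. For such sequences, Theorem 1 of Abbasi-Yadkori et al. (2011), in dimension one, states that with probability at least $1-\delta'$,
$$\Big(\sum_t2(\xi_{t-1}-p)b_t\Big)^2\le2R^2\log\frac{R}{\alpha\mu\delta'}.$$
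On $\mathcal E$ the logarithm is at most $\Gamma$. The sum is then at most $\sqrt{2\Gamma}\,\alpha(\mu+S)=\beta(\mu+S)/4$, so
$$\sum_t(1-2\xi_{t-1})b_t\ge\frac\beta2S-\frac\mu4.$$
A union bound over $\mathcal V$ and the Lipschitz bounds give (10) on $\mathcal E$, except with probability $\delta/4$.

**Proof of (11).** Whenever $\omega_t<1$, we have $\det V_{t+1}=(1+\alpha^2)\det V_t$. On $\mathcal E$, since $\alpha^{-2}\le M$,
$$\log\frac{\det V_T}{\det V_\ell}\le q\log\Big(1+\frac{M^4}{\alpha^2\mu^2}\Big)\le2\Gamma.$$
Hence at most $4\Gamma/\alpha^2=128\Gamma^2/\beta^2$ times have $\omega_t<1$.

By (9), the interval $[\ell,T-1]$ contains $N>512\Gamma^2/(\beta^2(1-p)^k)$ disjoint blocks of length $k$. Fix $v\in\mathcal V$. Given everything before a block, all its coins vanish with probability $(1-p)^k$. In that case $v^T\phi_t$, at the last time $t$ of the block, is conditionally Gaussian with variance $\sigma^2\|g(v)\|_2^2$. Whatever its mean,
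$$|v^T\phi_t|\ge\sigma\|g(v)\|_2/2$$
then holds with probability at least $1/2$.

By binomial domination and Chernoff's bound, this inequality holds in at least $N(1-p)^k/4>128\Gamma^2/\beta^2$ blocks, except with probability $\exp(-N(1-p)^k/16)\le\delta'$. On $\mathcal E$, one of these blocks ends at a time with $\omega_t=1$, so $\sigma\|g(v)\|_2\le2S(v)$.

A union bound over $\mathcal V$ and the Lipschitz bounds give (11) on $\mathcal E$, except with probability $\delta/4$. Adding $\mathbb P(\mathcal E^c)\le\delta/2$ completes the proof. ∎
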